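\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lip}{\mathrm{Lip}_1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hj}{\hat{\jmath}_n}
\newcommand{\mle}{\hat{\theta}_n}

\title{Curvature Limits the Accuracy of Random Norming in Non-linear Regression Models with Adaptive Dose Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a two-stage adaptive design with a fixed first stage, the maximum likelihood estimator (MLE) is asymptotically standard normal when it is normed by a random information measure. We determine how accurate such an approximation can be made. The setting is one-parameter regression with normal errors of known variance and a smooth mean function whose derivative in the parameter does not vanish. The error is the integrated absolute difference between distribution functions, maximized over a parameter interval. For the MLE, no data-dependent norm improves the $n^{-1/2}$ term of the error obtained with the observed information. We then allow any estimator, and any norm that is never below $1-m/n$ times the observed information, so that at most $m$ of the $n$ observations are given up. If the mean curvature at the selected dose is not identically zero, the smallest error has order $n^{-1/2}$ for $m=O(n^{1/2})$ and order $1/m$ for $n^{1/2}\ll m\ll n^{2/3}$, with constants that we identify. It decreases faster than every power of $n$ if and only if $m/n^{2/3}\to\infty$. The lower bounds in these three regimes extend to fully sequential designs whose average curvature stays away from zero.
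\end{abstract}

\section{Introduction}

Two-stage designs let a small first stage decide the dose at which the remaining subjects are treated. The information collected is then random, and it remains random in the limit when only the second stage grows. A standard normal limit can be recovered by norming the estimator with a random quantity. We ask how close to standard normal the result can be brought when the norm, and even the estimator, may be chosen freely.

For nonlinear regression with normal errors, \citet{LF} showed that deterministic norming of the MLE leads to a scale mixture of normal laws, and \citet{FMT} extended this to several parameters. Following a proposal of \citet{BNS}, \citet{LFR} obtained standard normal limits with the observed, incremental observed and incremental expected information. They compared these norms by simulation, using tail probabilities and the integrated absolute difference between distribution functions. The observed information did best in small samples, and convergence was slow for scale parameters with all three norms.

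Rates and expansions are available for particular statistics, both in fixed designs [e.g., \citet{PP}] and in adaptive ones [e.g., \citet{W}, \citet{CW}, \citet{NR}]. It is also known that a different statistic can converge faster. \citet{Hall} showed that random norming can improve the rate in the central limit theorem, and \citet{CN} improved the rate for a mean by randomizing the pivot. We know of no earlier lower bound for the present model that covers all norms, or all estimators.

This paper gives such bounds and shows that they are attained. We assume a scalar parameter, a known variance, a smooth mean function with non-vanishing derivative, and a first stage of fixed size. The first result is that the three norms of \citet{LFR} are optimal for the MLE among all norms, including the constant in the $n^{-1/2}$ term of the error. The second concerns arbitrary estimators. Let $R_n(m)$ be the smallest worst-case error on a parameter interval when the norm is never below $1-m/n$ times the observed information. Let $\kappa_*$ be the largest absolute mean curvature on that interval, and suppose that $\kappa_*>0$. Then
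\begin{align*}
R_n(m)&\sim \kappa_*\Psi(\lambda)\,n^{-1/2} &&\text{if } m/(\kappa_*n^{1/2})\to\lambda<\infty,\\
R_n(m)&\sim \frac{3\log 2}{2\sqrt{2\pi}}\;\frac{\kappa_*^2}{m} &&\text{if } n^{1/2}\ll m\ll n^{2/3},\\
R_n(m)&=O(n^{-k})\ \text{for every }k &&\text{if and only if } m/n^{2/3}\to\infty.
\end{align*}
Here $\Psi$ is a positive function that does not depend on the model. Thus giving up $O(n^{1/2})$ observations does not improve the rate, and at $n^{2/3}$ observations the best error drops from above $n^{-2/3}$ to below every power of $n$.

Section 2 describes the model. Section 3 defines the problem and derives the expansions that we need. The lower bounds are proved in Section 4, where those for arbitrary estimators are stated for any sequential design. Section 5 constructs estimators that attain them. Section 6 treats the logistic and exponential models.

\section{The Model}

Subject $i$ receives a dose $d_i\in[a,b]$ and has the response
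\begin{equation}\label{model}
y_i=\eta(d_i,\theta)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $\epsilon_i$ are independent $N(0,\sigma^2)$, $\sigma$ is known, and $\theta$ lies in a compact interval $\Theta$. Dots denote derivatives in $\theta$. We assume throughout that $\eta$ and its $\theta$-derivatives of all orders are continuous on $[a,b]\times\Theta$, and that $\dot\eta\ne0$ there. We fix a nondegenerate compact interval $\Theta_0$ in the interior of $\Theta$.

In a \emph{sequential design}, $d_i$ is a measurable function of $y_1,\dots,y_{i-1}$ and of an independent randomization, which is regarded as part of the data. The rule may depend on $n$. In a \emph{two-stage design}, the first $n_1$ subjects receive a given dose $x_1$ and the other $n_2=n-n_1$ receive $x_2=x_2(\bar y_1)$, where $\bar y_1,\bar y_2$ are the stage means. If $n_1$, $x_1$ and the function $x_2(\cdot)$ do not depend on $n$, we speak of a \emph{pilot design}. This is the setting of \citet{LFR}.

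Write $\eta_i(\theta)=\eta(d_i,\theta)$. Under any sequential design, the likelihood $\mathcal L_n$ has the score
\[
S_n(\theta)=\sigma^{-2}\sum_i[y_i-\eta_i(\theta)]\dot\eta_i(\theta).
\]
The observed, subject-wise incremental observed and incremental expected information are
\[
j_n(\theta)=-\dot S_n(\theta),\qquad
J_n(\theta)=\sigma^{-4}\sum_i[y_i-\eta_i(\theta)]^2\dot\eta_i(\theta)^2,\qquad
I_n(\theta)=\sigma^{-2}\sum_i\dot\eta_i(\theta)^2 .
\]
Let $\mle$ be a measurable maximizer of $\mathcal L_n$ on $\Theta$, and put
\[
\hj=\max\{j_n(\mle),0\},\qquad V_n=\hj^{1/2}(\mle-\theta),\qquad \tau=n^{-1/2}.
\]
The \emph{curvature} of a dose and of a design are
\[
\kappa(x,\theta)=\frac{\sigma\,\dot\eta(x,\theta)\ddot\eta(x,\theta)}{|\dot\eta(x,\theta)|^3},\qquad
\kappa_n(\theta)=\frac{\sigma\, n^{-1}\sum_i\dot\eta_i(\theta)\ddot\eta_i(\theta)}{[n^{-1}\sum_i\dot\eta_i(\theta)^2]^{3/2}} .
\]
These are bounded, signed versions of the parameter-effects curvature of \citet{BW}. For a pilot design, let $D_1$ be the score of the first stage at $\theta$, let $U=\sigma/|\dot\eta(x_2,\theta)|$, and define
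\[
\beta(\theta)=E_\theta[UD_1],\qquad \bar\kappa(\theta)=E_\theta[\kappa(x_2,\theta)],\qquad \kappa_*=\max_{\theta\in\Theta_0}|\bar\kappa(\theta)| .
\]
Both $\beta$ and $\bar\kappa$ are smooth, and $E_\theta\kappa_n(\theta)\to\bar\kappa(\theta)$ uniformly.

Dividing the responses and $\eta$ by $\pm\sigma$ changes none of these quantities. In Sections 3--5 we therefore take $\sigma=1$ and $\dot\eta\ge c_\eta>0$.

\section{Normed Estimators and Averaged Expansions}

\subsection{Motivation and Definitions}

A \emph{normed estimator} is any pair of statistics $(\tilde\theta_n,N_n)$ with $N_n\ge0$. Its pivot and its error are
\[
T_n=N_n^{1/2}(\tilde\theta_n-\theta),\qquad \Delta_n(\theta)=\int_{-\infty}^{\infty}|P_\theta(T_n\le t)-\Phi(t)|\,dt .
\]
The error can be made arbitrarily small by taking $N_n$ close to zero and letting $\tilde\theta_n$ be pure noise. So once the estimator is free, the norm must be restricted. We say that the pair \emph{loses at most $m$ observations}, for real $m\in[0,n]$, if always
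\[
N_n\ge(1-m/n)\,\hj .
\]
Its Wald interval is then never longer than $(1-m/n)^{-1/2}$ times the usual one. Measuring the loss in observations follows \citet{HL}. For a given design, let
\[
R_n(m)=\inf\ \sup_{\theta\in\Theta_0}\Delta_n(\theta),
\]
where the infimum is over all normed estimators that lose at most $m$ observations.

Let $Z$ be standard normal with density $\phi$, let $\gamma(f)=Ef(Z)$, and let $H_j$ be the Hermite polynomials $1,z,z^2-1,\dots$. With $\Lip$ the class of functions with Lipschitz constant at most one, $\Delta_n(\theta)=\sup_{f\in\Lip}[E_\theta f(T_n)-\gamma(f)]$. For Lipschitz $f$, put $g_f(x)=Ef(Z+x)-\gamma(f)$. For $j\ge1$,
\begin{equation}\label{gder}
g_f^{(j)}(x)=E[H_j(Z)f(Z+x)]=E[H_{j-1}(Z)f'(Z+x)],
\end{equation}
which is bounded uniformly in $x$ and $f\in\Lip$.

The lower bounds come from averaging over $\theta$. Let $\pi$ be a density proportional to $\exp\{-1/[(\theta-\theta_1)(\theta_2-\theta)]\}$ on an interval $(\theta_1,\theta_2)\subset\Theta_0$. Each ratio $\pi^{(r)}/\pi$ has all moments under $\pi$. We use $\PP$ and $\E$ for the joint law of $\theta\sim\pi$ and the data.

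A random variable is $O_*(a_n)$ if its $L^p$ norm is $O(a_n)$ for every finite $p$. This refers to $P_\theta$, uniformly in $\theta\in\Theta_0$, or to $\PP$ when $\theta$ is random. An event is \emph{negligible} if its probability is $O(n^{-k})$ for every $k$, in the same sense. The positive constants $c$ and $C$ do not depend on $n$.

\subsection{Expansions Under Model \eqref{model}}

Let $G$ be the event that $\mle$ is interior to $\Theta$ and $\hj\ge c_\eta^2n/2$. It is defined by the data alone.

\begin{lemma}\label{moments}
Under any sequential designs, $\mle-\theta=O_*(\tau)$,
\[
\hj=I_n(\theta)+O_*(n^{1/2}),\qquad \ddot S_n(\mle)=-3\sum_i\dot\eta_i(\theta)\ddot\eta_i(\theta)+O_*(n^{1/2}),
\]
and $\sup_\Theta|S_n^{(r)}|=O_*(n)$ for every $r$. In particular, $V_n=O_*(1)$ and $G^c$ is negligible.
\end{lemma}

\begin{proof}
The sums $M_r(t)=\sum_i\epsilon_i\eta_i^{(r)}(t)$ are martingale transforms with bounded weights. By Burkholder's inequality they are $O_*(n^{1/2})$, uniformly in $t$. Since $\sup_t|M_r(t)|\le|M_r(\theta)|+\int_\Theta|M_{r+1}|$, so are their suprema.

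Whether or not $\mle$ is interior, $(\mle-\theta)S_n(\mle)\ge0$. Also $S_n(t)=M_1(t)-\sum_i[\eta_i(t)-\eta_i(\theta)]\dot\eta_i(t)$. Hence $c_\eta^2n|\mle-\theta|\le\sup|M_1|$, which is the first claim. It follows that $\sum_i[y_i-\eta_i(\mle)]\eta_i^{(r)}(\mle)=O_*(n^{1/2})$ for every $r$, and differentiating $S_n$ once and twice gives the displayed formulas. Finally, $|S_n^{(r)}|\le C\sum_i(1+|\epsilon_i|)$, and $G^c$ is negligible by Markov's inequality.
\end{proof}

The next lemma is a very weak expansion in the sense of \citet{W}, whose method of proof by Stein's identity we follow; see \citet{Weng} for its iteration. We need a form in which the test function may depend on the data in an arbitrary way. For such a function, $\gamma$ integrates over $v$ with the data held fixed.

\begin{lemma}\label{average}
Fix $k\ge0$. Under any sequential designs there are polynomials $P_0=1$ and $P_l=\sum_{j=1}^{3l}p_{l,j}H_j$, $1\le l\le k$, with coefficients depending on $\theta$ and the data, such that
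\[
\E F(V_n)=\sum_{l=0}^k\tau^l\,\E\gamma(P_lF)+O(\tau^{k+1})
\]
uniformly over measurable $F(v)=F(v;\mathrm{data})$ with $|F|\le1$. The coefficients satisfy
\[
p_{l,j}=O_*(1),\qquad p_{1,2}=0,\qquad p_{l,3l}=\frac{[\kappa_n(\theta)/2]^l}{l!}+O_*(\tau).
\]
\end{lemma}

\begin{proof}
Consider the larger class of functions $F$ that are bounded by an $O_*(1)$ statistic times a fixed power of $1+|v|$. The class is preserved by the map
\[
\mathcal AF(v)=\phi(v)^{-1}\int_{-\infty}^v[F-\gamma(F)]\phi=-\phi(v)^{-1}\int_v^{\infty}[F-\gamma(F)]\phi,
\]
and $(\mathcal AF)'-v\mathcal AF=F-\gamma(F)$. For every polynomial $q$, integration by parts gives
\begin{equation}\label{adjoint}
\gamma(q'\mathcal AF)=-\gamma\big([q-\gamma(q)]F\big).
\end{equation}
On $G$ we have $S_n(\mle)=0$. Taylor's formula about $\mle$ and Lemma~\ref{moments} give
\[
\hj^{-1/2}S_n(\theta)=V_n+\sum_{i=1}^k\tau^ic_iV_n^{i+1}+O_*(\tau^{k+1}),
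\]
where the $c_i$ are $O_*(1)$ statistics and $c_1=\frac12n^{1/2}\hj^{-3/2}\ddot S_n(\mle)=-\frac32\kappa_n(\theta)+O_*(\tau)$. Put $c_0=(n/\hj)^{1/2}$ on $G$, and set all $c_i$ to zero off $G$.

For $w=\pi^{(r)}$, write $\langle w,F\rangle=\int w(\theta)E_\theta[1_GF(V_n)]\,d\theta$. For fixed data in $G$, the $\theta$-derivative of $w(\theta)\mathcal L_n(\theta)\,\hj^{-1/2}\mathcal AF(V_n)$ integrates to zero. Since $\partial V_n/\partial\theta=-\hj^{1/2}$, integrating this relation over the data yields
\[
\langle w,F\rangle=\langle w,\gamma(F)\rangle+\tau\langle w',c_0\mathcal AF\rangle+\sum_{i=1}^k\tau^i\langle w,c_iv^{i+1}\mathcal AF\rangle+O(\tau^{k+1}).
\]
Start from $w=\pi$ and apply this identity repeatedly to the last two groups of terms. Up to $O(\tau^{k+1})$, we obtain $\E\gamma(F)$ plus finitely many terms
\[
\tau^l\,\E\Big[\frac{\pi^{(r)}(\theta)}{\pi(\theta)}\,c_{i_1}\cdots c_{i_s}\,\gamma\big(v^{e_s}\mathcal A\cdots v^{e_1}\mathcal AF\big)\Big],\qquad 1\le l\le k.
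\]
A factor $c_0$ has exponent $e=0$ and contributes $1$ to $l$ and to $r$. A factor $c_i$ with $i\ge1$ has $e=i+1$ and contributes $i$ to $l$.

By \eqref{adjoint}, the last factor equals $\gamma(QF)$ for a polynomial $Q$ with $\gamma(Q)=0$ and degree $\sum(e+1)$. This degree is at most $3l$, with equality only if all the factors are $c_1$. In that case the leading coefficient of $c_1^lQ$ is $(-c_1)^l/(3\cdot6\cdots3l)=(-c_1/3)^l/l!$. For $l=1$ the two terms have $Q=-v$ and $Q=-v^3/3$, so $p_{1,2}=0$.
\end{proof}

For the upper bounds we use an elementary expansion at a fixed $\theta$.

\begin{lemma}\label{quadratic}
If $q$ is a quadratic polynomial with coefficients at most $\alpha$ in absolute value, and $f\in\Lip$, then
\[
|Ef(Z+q(Z))-\gamma(f)-\gamma(f'q)|\le C\alpha^2
\]
for an absolute constant $C$.
\end{lemma}

\begin{proof}
The left side is always at most $C\alpha$, so we may take $\alpha$ small. By approximation we may take $f$ smooth. Multiply $q$ by $\chi(\alpha^{1/2}z)$, where $\chi$ is smooth, compactly supported and equal to one on $[-1,1]$. This changes the left side by $O(\alpha^2)$. The new $q$ has $|q'|\le1/2$ and $|q|+|q'|+|q''|\le C\alpha(1+z^2)$. For $0\le s\le1$, integration by parts gives
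\[
\frac{d^2}{ds^2}Ef(Z+sq(Z))=-\int f'(z+sq)\Big(\frac{q^2\phi}{1+sq'}\Big)'dz=O(\alpha^2).\qedhere
\]
\end{proof}

\section{Lower Bounds for Random Norming}

For a normed estimator, put $B=(N_n/\hj)^{1/2}$ and $M=N_n^{1/2}(\tilde\theta_n-\mle)$ on $G$, and $B=1$, $M=0$ off $G$. These are statistics, and
\[
T_n=BV_n+M\quad\text{on }G .
\]
For bounded $f$, Lemma~\ref{average} with $F(v)=f(Bv+M)$ therefore gives an expansion of $\E f(T_n)$. No regularity of the estimator or the norm is needed.

\subsection{The Best Norm for the MLE}

\begin{theorem}\label{thm:mle}
Consider a pilot design, and let $A(\theta)=E|\beta(\theta)+\frac12\bar\kappa(\theta)Z^2|$.
\begin{enumerate}[label=(\arabic*)]
\item If the MLE is normed by $\hj$, $J_n(\mle)$ or $I_n(\mle)$, then $\Delta_n(\theta)=A(\theta)n^{-1/2}+O(n^{-1})$, uniformly on $\Theta_0$.
\item If it is normed by any statistics $N_n\ge0$, then
\[
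\liminf_{n\to\infty}\ n^{1/2}\sup_{\theta\in\Theta_0}\Delta_n(\theta)\ge\max_{\theta\in\Theta_0}A(\theta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Here let $Z=n_2^{1/2}[\bar y_2-\eta(x_2,\theta)]$, which is standard normal and independent of the first stage. On $G$, the likelihood equation gives
\[
n_2^{1/2}[\eta(x_2,\mle)-\eta(x_2,\theta)]=Z+\tau UD_1+O_*(\tau^2).
\]
In particular $n_2[\bar y_2-\eta(x_2,\mle)]=O_*(1)$, so both $\hj$ and $I_n(\mle)$ equal $n_2\dot\eta(x_2,\mle)^2+O_*(1)$. By Taylor's formula,
\[
\dot\eta(x_2,\mle)(\mle-\theta)=\eta(x_2,\mle)-\eta(x_2,\theta)+\tfrac12\ddot\eta(x_2,\theta)(\mle-\theta)^2+O_*(\tau^3).
\]
As $G^c$ is negligible,
\begin{equation}\label{stoch}
V_n=Z+\tau\big[UD_1+\tfrac12\kappa(x_2,\theta)Z^2\big]+O_*(\tau^2),
\end{equation}
and the same holds with the norm $I_n(\mle)$.

Let $Q\sim\chi^2(n_2-1)$ be the second-stage sum of squares about $\bar y_2$. It is independent of $Z$ and of the first stage, and $J_n(\mle)=Q\,\dot\eta(x_2,\mle)^2+O_*(1)$. This norm adds the term $Z(Q-EQ)/(2n_2)$ to \eqref{stoch}. The coefficient of $Z$ in that term is $O_*(\tau)$ and has mean zero. Apply Lemma~\ref{quadratic} conditionally on $Q$ and the first stage. For all three norms, uniformly in $f\in\Lip$,
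\begin{equation}\label{edge}
E_\theta f(T_n)-\gamma(f)=\tau\int f'(z)\big[\beta(\theta)+\tfrac12\bar\kappa(\theta)z^2\big]\phi(z)\,dz+O(\tau^2).
\end{equation}
The supremum over $f$ gives (1).

(2) It suffices to consider a subsequence along which $\sup\Delta_n=O(\tau)$. Here $M=0$. The function $f_0(z)=\cos(\sqrt2z)-2e^{-1/2}\cos z+e^{-1}$ has $Ef_0(sZ)=(e^{-s^2/2}-e^{-1/2})^2$ for every $s$. Lemma~\ref{average} with $k=0$ gives $\E(e^{-B^2/2}-e^{-1/2})^2=O(\tau)$. Thus $B\to1$ in $\PP$-probability.

Now let $f\in\Lip$ be bounded and odd, so that $Ef(sZ)=0$ for every $s$. Lemma~\ref{average} with $k=1$ gives
\[
\E f(T_n)-\E f(V_n)=\tau\,\E\gamma\big(P_1[f(B\,\cdot)-f]\big)+O(\tau^2)=o(\tau).
\]
By \eqref{edge} for $V_n$, the lower limit in (2) is at least $\iint f'(z)[\beta(\theta)+\frac12\bar\kappa(\theta)z^2]\phi(z)\pi(\theta)\,dz\,d\theta$. Let $\pi$ concentrate at a maximizer $\theta_0$ of $A$. Take $f'(z)=\sgn[\beta(\theta_0)+\frac12\bar\kappa(\theta_0)z^2]1\{|z|\le R\}$, which is even, and let $R\to\infty$.
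\end{proof}

\subsection{Arbitrary Estimators and Designs}

Call $f$ \emph{admissible} if $f\in\Lip$ and $g_f\ge0$. Since $g_f(0)=0$, this implies $g_f'(0)=0$ and $g_f''(0)\ge0$. For $\lambda\ge0$, define
\[
\Psi(\lambda)=\tfrac12\sup\big\{g_f'''(0)-\lambda g_f''(0): f\text{ admissible}\big\}.
\]
The function $\Psi$ is nonnegative, nonincreasing and Lipschitz. We also put $b_*=2\log2$ and
\begin{equation}\label{cstar}
c_*=\frac38\int|z^3-b_*z|\,\phi(z)\,dz=\frac{3\log2}{2\sqrt{2\pi}}\approx0.415 .
\end{equation}
The integral is evaluated by substituting $u=z^2/2$ and using $\int_0^\infty|u-\log 2|e^{-u}du=\log2$.

\begin{lemma}\label{psi}
\begin{enumerate}[label=(\arabic*)]
\item The supremum defining $\Psi$ may be restricted to bounded $f$.
\item With $\nu$ ranging over the finitely supported nonnegative measures on the line,
\[
\Psi(\lambda)=\inf_\nu\sup_{f\in\Lip}\Big\{\tfrac12[g_f'''(0)-\lambda g_f''(0)]+\int g_f\,d\nu\Big\}.
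\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $f$ be admissible and $f_R=\min(f,R)$. As $R\to\infty$, $g_{f_R}\to g_f$ locally uniformly with all derivatives, so $a_R=g_{f_R}'(0)\to0$. If $f(x)\le R/2$, then $g_{f_R}(x)\ge-E(|Z|-R/2)_+$. Otherwise $g_{f_R}(x)\ge R/2-1-\gamma(f)$. It follows, using Taylor's formula on $[-1,1]$, that
\[
g_{f_R}(x)-a_R\sin x\ge-o(1)\min(1,x^2)\quad\text{uniformly in }x .
\]
The function $f_0(z)=-e^{-z^2/2}$ is in $\Lip$ and has $g_{f_0}(x)=2^{-1/2}(1-e^{-x^2/4})\ge c\min(1,x^2)$. So for $\alpha>0$ and large $R$, the bounded function $(f_R-e^{1/2}a_R\sin+\alpha f_0)/(1+2\alpha)$ is admissible. Let $R\to\infty$ and then $\alpha\to0$.

(2) By \eqref{gder}, the expression in braces is $\int f'(e+h_\nu)$, where $e(z)=\frac12(z^2-1-\lambda z)\phi(z)$ and $h_\nu(z)=\int[\Phi(z)-\Phi(z-x)]\nu(dx)$. The right side is therefore $\inf_\nu\|e+h_\nu\|_1$. The $h_\nu$ form a convex cone in $L^1$. By the Hahn--Banach theorem, the infimum equals the supremum of $\int ue$ over those $u$ with $|u|\le1$ and $\int uh_\nu\ge0$ for all $\nu$. These $u$ are the derivatives of the admissible functions.
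\end{proof}

For constant $\zeta$, the next lemma is a case of the theorem of \citet{Mar}. Adaptation makes the curvature random, so we need to let $\zeta$ be random and dependent on $\xi$.

\begin{lemma}\label{cubic}
Let $\xi$ have all moments, let $\zeta$ be bounded, and let $\Lambda\ge0$. If
\begin{equation}\label{formal}
Ee^{u\xi+u^3\zeta}=e^{\Lambda u^2/2}
\end{equation}
holds as an identity of formal power series in $u$, then $\zeta=0$ almost surely.
\end{lemma}

\begin{proof}
Let $|\zeta|\le C$. Call $u\ge0$ \emph{good} if $E|\xi|^je^{u\xi}<\infty$ for all $j$ and \eqref{formal}, evaluated at $u+w$, holds as a formal series in $w$. By hypothesis, $0$ is good.

Let $u$ be good, and write $E_u[\,\cdot\,]=E[\,\cdot\,e^{u\xi+u^3\zeta}]$. The coefficients in $w$ of $\exp\{\zeta[(u+w)^3-u^3]\}$ are dominated by those of $h(w)=\exp\{C[(u+w)^3-u^3]\}$. Choose $w>0$ with $h(w)=7/6$, and put $\Gamma_q=\sum_{j=0}^qE_u(w\xi)^{2j}/(2j)!$. The inequality $y^j/j!\le y^{j-1}/(j-1)!+y^{j+1}/(j+1)!$ for $y\ge0$ and $j\ge 1$ gives $\sum_{j<2q}E_u|w\xi|^j/j!\le3\Gamma_q$. Summing the terms of even order up to $2q$ in the formal identity, we get
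\[
\Gamma_q\le e^{\Lambda(u+w)^2/2}+3[h(w)-1]\Gamma_q=e^{\Lambda(u+w)^2/2}+\tfrac12\Gamma_q .
\]
Hence $E_u\cosh(w\xi)<\infty$. So \eqref{formal} holds between analytic functions on $(u-w,u+w)$, and every point of $[u,u+w)$ is good. Since $(u+w)^3-u^3$ does not depend on $u$, every $u\ge0$ is good.

If $P(\zeta>0)>0$, the left side of \eqref{formal} would be at least $ce^{cu^3}$ for large $u$, which is impossible. Thus $\zeta\le0$. The same argument applies to $(-\xi,-\zeta)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider any sequential designs, and any normed estimators that lose at most $m=m_n$ observations. Put $\bar\Delta_n=\int\Delta_n(\theta)\pi(\theta)\,d\theta$, $K_n=\E\kappa_n(\theta)$ and $K=\liminf|K_n|$.
\begin{enumerate}[label=(\arabic*)]
\item If $m/n^{1/2}\to\mu<\infty$ and $K>0$, then $\liminf n^{1/2}\bar\Delta_n\ge K\Psi(\mu/K)$.
\item If $m/n^{1/2}\to\infty$ and $m=o(n^{2/3})$, then $\liminf m\bar\Delta_n\ge c_*K^2$.
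\item If $m=O(n^{2/3})$ and $\liminf\E|\kappa_n(\theta)|>0$, there is a $k$ such that $\bar\Delta_n\ge n^{-k}$ for all large $n$.
\end{enumerate}
\end{theorem}

The proof refines the idea behind the convolution theorem of \citet{Haj}. To first order, $T_n$ is a normal variable of variance $1-m/n$ plus an independent remainder. The remainder has to cancel a third cumulant of order $n^{-1/2}$ while having a variance of only about $m/n$. This forces its fourth moment to be at least of order $1/m$.

\begin{proof}
Put $L=m/n$, which tends to zero, and $\rho=(1-L)^{1/2}$. Then $B\ge\rho$. Let $Z'$ be an independent standard normal variable, let $E'$ denote expectation over $Z'$ alone, and define
\[
X=M+(B^2-\rho^2)^{1/2}Z',\qquad Y=\min\{1,\ |M|+(B^2-\rho^2)^{1/2}\}.
\]
If $F(v)=f(Bv+M)$ and $h(x)=Ef(x+\rho Z)$, then
\begin{equation}\label{conv}
\gamma(H_jF)=B^jE'h^{(j)}(X)\quad(j\ge0),\qquad \gamma(f)=Eh(L^{1/2}Z).
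\end{equation}
Every trigonometric polynomial $h$ arises in this way from an $f$ that is bounded and Lipschitz uniformly in $\rho$. So does $h_r(x)=(1-e^{-x^2/(4r)})^r$, which is a constant plus a combination of normal densities with variances at least two.

We have $h_r(x)\ge c\min(1,x^{2r})$, and $|X|\ge Y$ with conditional probability at least $P(Z'>1)$. Hence $E'h_r(X)\ge cY^{2r}$. Lemma~\ref{average} with $k=0$ and $h=h_1$ now gives
\begin{equation}\label{small}
\E\min(1,X^2)\le\E Y^2\le C\omega^2,\qquad\text{where }\omega^2=L+\tau+\bar\Delta_n .
\end{equation}

Next fix a bounded Lipschitz $f$ and write $g=g_f$. By the heat equation, $h=\gamma(f)+g-\frac L2g''+O(L^2)$ uniformly. Also $|\gamma(H_jF)-\gamma(H_jf)|\le C\min(1,|B-1|+|M|)\le C(Y+L)$. Lemma~\ref{average} with $k=1$, \eqref{small} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{basic}
\E f(T_n)-\gamma(f)=\E\Big[g(X)-\frac L2g''(X)\Big]+\tau\Big[a_ng'(0)+\frac{K_n}2g'''(0)\Big]+O(L^2+\tau\omega),
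\end{equation}
where $a_n=\E p_{1,1}$ does not depend on $f$. For $f\in\Lip$, the left side is at most $\bar\Delta_n$ in absolute value.

\medskip
(1) It suffices to consider a subsequence along which $\bar\Delta_n=O(\tau)$ and $K_n\to K'$. Then $L/\tau\to\mu$, and $X\to0$ in probability by \eqref{small}. For bounded admissible $f$, \eqref{basic} gives
\[
\liminf\bar\Delta_n/\tau\ge\tfrac12[K'g'''(0)-\mu g''(0)].
\]
Reflecting $f$ preserves admissibility and $g''(0)$, and changes the sign of $g'''(0)$. By Lemma~\ref{psi}(1), the lower limit is at least $|K'|\Psi(\mu/|K'|)\ge K\Psi(\mu/K)$.

\medskip
(2) It suffices to consider a subsequence along which $\bar\Delta_n=O(1/m)$. The hypotheses say that $\tau=o(L)$ and $L^{3/2}=o(\tau)$. Since $1/m=\tau^2/L$, we have $1/m=o(\tau)$ and $\omega^2=O(L)$, and the remainder in \eqref{basic} is $o(1/m)$.

Fix $R>0$ and define $b_R$ by $2e^{-b_R/2}=1+e^{-R^2/2}$. Take the even function $f$ with $f(0)=0$ and
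\[
f'(z)=\sgn(z^3-b_Rz)\,1\{|z|\le R\}.
\]
The choice of $b_R$ makes $\gamma(zf')=0$. So the first three derivatives of $g$ vanish at zero, and the fourth is $s_R=\int_{-R}^R|z^3-b_Rz|\phi(z)\,dz$. For $x>0$,
\[
g'(x)=2e^{-x^2/2}\int_0^Rf'(z)\,z\Big[\frac{\sinh(zx)}{z}-\frac{\sinh(b_R^{1/2}x)}{b_R^{1/2}}\Big]\phi(z)\,dz>0,
\]
because $\sinh(zx)/z$ increases in $z$. Thus $g$ is even and strictly increasing in $|x|$. As $|g''(x)|\le C\min(1,x^2)$, \eqref{small} and \eqref{basic} give $\E g(X)\le\bar\Delta_n+o(1/m)$.

Given $\alpha\in(0,1)$, choose $x_0>0$ with $g(x)\ge(1-\alpha)s_Rx^4/24$ for $|x|\le x_0$. Put $\mu_j=\E[X^j;|X|\le x_0]$. Then
\begin{equation}\label{four}
(1-\alpha)s_R\,\mu_4/24\le\bar\Delta_n+o(1/m),\qquad \PP(|X|>x_0)=O(1/m).
\end{equation}

Now return to \eqref{basic} with a general bounded Lipschitz $f$, and expand $g$ to third order on $|x|\le x_0$. The error is $O(1/m)$ by \eqref{four}, and $L\,\E g''(X)=Lg''(0)+O(L^{3/2})$ by \eqref{small}. Therefore
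\[
(\mu_1+\tau a_n)g'(0)+\tfrac12(\mu_2-L)g''(0)+\tfrac16(\mu_3+3\tau K_n)g'''(0)=o(\tau).
\]
The choices $f(z)=\cos z$, $\sin z$ and $\sin2z$ give $\mu_2=L+o(\tau)$ and $\mu_3=-3\tau K_n+o(\tau)$. By the Cauchy--Schwarz inequality,
\[
\mu_4\ge\mu_3^2/\mu_2=[9K_n^2+o(1)]/m .
\]
With \eqref{four}, $\liminf m\bar\Delta_n\ge\frac38(1-\alpha)s_RK^2$. Let $\alpha\to0$ and $R\to\infty$, and use \eqref{cstar}.

\medskip
(3) Put $\delta=n^{-1/6}$, so that $\tau=\delta^3$. Increasing $m$, we may assume that $L=\Lambda\delta^2$ for a constant $\Lambda$. If the claim fails, there is a subsequence along which $\bar\Delta_n=O(n^{-k})$ for every $k$. We work along it.

Group the terms of Lemma~\ref{average} by Hermite degree. For $h=h_r$ or a trigonometric polynomial, \eqref{conv} gives
\begin{equation}\label{allorders}
\sum_{j=0}^{3k}\delta^j\,\E[b_j\gamma(H_jF)]=Eh(\Lambda^{1/2}\delta Z)+O(\delta^{3k+3}).
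\end{equation}
Here $b_0=1$, $b_{3l}=[\kappa_n(\theta)/2]^l/l!+O_*(\delta)$, and $b_j=O_*(\delta)$ when $3$ does not divide $j$.

First take $h=h_r$ and $k=r$. We have $|\gamma(H_jF)|\le CY^{(2r-j)_+}$. When $Y=1$, this holds because $f$ is bounded. When $Y<1$, it follows from \eqref{conv}, $B^2\le2$ and $|h_r^{(j)}(x)|\le C|x|^{(2r-j)_+}$. The term $j=0$ in \eqref{allorders} is at least $c\,\E Y^{2r}$, and the right side is $O(\delta^{2r})$. By H\"older's inequality, $y=(\E Y^{2r})^{1/(2r)}/\delta$ satisfies $y^{2r}\le C(1+y^{2r-1})$. As $r$ is arbitrary, $Y=O_*(\delta)$.

It follows that $\{Y=1\}$ is negligible, that $B=1+O_*(\delta^2)$ on $\{Y<1\}$, and that $\xi_n=\delta^{-1}X1\{Y<1\}$ is $O_*(1)$. Along a further subsequence, $(\xi_n,\kappa_n(\theta)/2)$ converges in distribution, with all moments, to a pair $(\xi,\zeta)$. The variable $\zeta$ is bounded and $E|\zeta|>0$.

Finally take $h(x)=\sin^qx$ and $k=q$ in \eqref{allorders}. For $j\le q$ we have $h^{(j)}(x)=q!\,x^{q-j}/(q-j)!+O(|x|^{q-j+1})$. Dividing by $q!\,\delta^q$ and passing to the limit gives
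\[
\sum_{0\le 3l\le q}E\Big[\frac{\zeta^l}{l!}\,\frac{\xi^{q-3l}}{(q-3l)!}\Big]=\frac{E(\Lambda^{1/2}Z)^q}{q!}\qquad\text{for every }q .
\]
This is \eqref{formal}, so Lemma~\ref{cubic} contradicts $E|\zeta|>0$.
\end{proof}

\section{Estimators That Attain the Bounds}

The estimators below add a small skewed noise to an MLE. No external randomization is required. In a two-stage design, $\Phi((y_n-y_{n-1})/\sqrt2)$ is uniform and independent of the first stage and of $\bar y_2$, and all noise is generated from it.

\subsection{Poisson Noise}

\begin{lemma}\label{poisson}
Consider a pilot design with $\kappa_*>0$, and put $\lambda_n=m/(\kappa_*n^{1/2})$.
\begin{enumerate}[label=(\arabic*)]
\item If $\lambda_n\to\lambda<\infty$, then $\limsup n^{1/2}R_n(m)\le\kappa_*\Psi(\lambda)$.
\item If $\lambda_n\to\infty$ and $m=o(n^{2/3})$, then $\limsup mR_n(m)\le c_*\kappa_*^2$.
\end{enumerate}
\end{lemma}

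\begin{proof}
Let $0\le\ell\le\lambda_n$. Let $X(t)$ be a L\'evy process, independent of $(\bar y_1,\bar y_2)$, with $E|X(t)|\le v_nt$. Let $\hat\beta$ and $\hat\kappa$ be the values of $\beta$ and $\bar\kappa$ at the point of $\Theta_0$ nearest to $\mle$. On $G$, define
\[
N_n=(1-\ell\tau|\hat\kappa|)\,\hj,\qquad
\tilde\theta_n=\mle+N_n^{-1/2}\big[\sgn(\hat\kappa)X(\tau|\hat\kappa|)-\tau(\hat\beta+\hat\kappa/2)\big].
\]
Off $G$, use $(\mle,\hj)$. This loses at most $m$ observations, because $\ell\tau|\hat\kappa|\le m/n$.

Fix $\theta\in\Theta_0$ and put $t=\tau|\bar\kappa(\theta)|$. Suppose that $\bar\kappa(\theta)\ge0$; otherwise apply what follows to $-T_n$ and $-Z$. The estimates $\hat\beta$ and $\hat\kappa$ are within $O_*(\tau)$ of $\beta(\theta)$ and $\bar\kappa(\theta)$. Replacing $\hat\kappa$ by $\bar\kappa(\theta)$ changes the noise term by at most $v_n\tau E_\theta|\hat\kappa-\bar\kappa(\theta)|$ in mean absolute value. By \eqref{stoch}, $T_n$ differs from $Z+q(Z)+X(t)$ by $O(r_n)$ in mean absolute value, where $r_n=\tau^2(1+\ell^2+v_n)$ and
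\[
q(z)=\tau[UD_1-\beta(\theta)]+\tfrac\tau2[\kappa(x_2,\theta)z^2-\bar\kappa(\theta)]-\tfrac12\ell tz .
\]
The mean of $q(z)$ over the first stage is $\frac t2[H_2(z)-\ell z]$. Apply Lemma~\ref{quadratic} conditionally on the first stage and $X(t)$. With $g=g_f$, uniformly in $f\in\Lip$ and $\theta\in\Theta_0$,
\begin{equation}\label{upper}
E_\theta f(T_n)-\gamma(f)=E\Big\{g(X(t))+\frac t2\big[g'''(X(t))-\ell g''(X(t))\big]\Big\}+O(r_n).
\end{equation}

(1) Take $\ell=\lambda_n$, and let $X$ be compound Poisson with a fixed, finitely supported L\'evy measure $\nu$. Then \eqref{upper} equals
\[
t\Big\{\int g\,d\nu+\tfrac12[g'''(0)-\lambda g''(0)]\Big\}+o(\tau).
\]
Since $t\le\tau\kappa_*$, the claim follows from Lemma~\ref{psi}(2).

(2) Write $\lambda=\lambda_n$, and note that $\lambda^3\tau\to0$. With $\Pi$ a unit rate Poisson process, take
\[
X(t)=-\frac3\lambda\Big[\Pi\Big(\frac{\lambda^3t}9\Big)-\frac{\lambda^3t}9\Big],\qquad \ell=\lambda-\frac{3(3-b_*)}{4\lambda}.
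\]
We may take $v_n=\lambda^2$, so $r_n=O(\tau^2\lambda^2)=o(\tau/\lambda)$. The first four moments of $X(t)$ are $0$, $\lambda t$, $-3t$ and $9t/\lambda+3\lambda^2t^2$, and $E|X(t)|^5=O(\tau/\lambda^2)$. In the Taylor expansion of \eqref{upper} the terms in $g'''(0)$ cancel. What remains is
\[
\frac{3t}{8\lambda}\big[g^{(4)}(0)+(3-b_*)g''(0)\big]+o(\tau/\lambda)
=\frac{3t}{8\lambda}\int f'(z)(z^3-b_*z)\phi(z)\,dz+o(\tau/\lambda).
\]
Now use \eqref{cstar}, $t\le\tau\kappa_*$ and $\tau/\lambda=\kappa_*/m$.
\end{proof}

\subsection{Noise That Cancels Every Order}

\begin{lemma}\label{every}
Consider two-stage designs with $n_1=O(n^{2/3})$. For every $k$ there is a constant $C_k$ such that $R_n(C_kn^{2/3})=O(n^{-(k+1)/2})$.
\end{lemma}

\begin{proof}
We condition on the first stage and suppress $x_2$; all bounds are uniform in $x_2\in[a,b]$ and $\theta\in\Theta_0$. Put $s=n_2^{-1/2}$. Let $\check\theta$ be the MLE from the second stage alone, and define
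\[
\check I=n_2\dot\eta(\check\theta)^2,\qquad W=\check I^{1/2}(\check\theta-\theta).
\]
For signed measures let $\|\mu\|=\int(1+|v|)\,d|\mu|$. This norm is submultiplicative under convolution, and it bounds the integrated absolute difference between two laws. Call a function of $(x_2,\theta)$ \emph{smooth} if it and all its $\theta$-derivatives are jointly continuous.

\emph{Step 1: an expansion for $W$.} For smooth $u$, let $\mu_u(\cdot)=E_\theta[u(\check\theta);W\in\cdot\,]$. We claim that there are linear differential operators $D_{l,j}$ in $\theta$, with smooth coefficients and with $D_{0,0}$ the identity, such that
\begin{equation}\label{Wexp}
\Big\|\mu_u-\sum_{l=0}^ks^l\sum_{j=0}^{3l}(D_{l,j}u)(\theta)\,\phi^{(j)}\Big\|=O(s^{k+1}).
\end{equation}
The map $\vartheta\mapsto\dot\eta(\vartheta)(\vartheta-\theta)$ has an infinitely differentiable local inverse $r\mapsto\vartheta(r)$ with $\vartheta(0)=\theta$. Put $h(r)=\eta(\vartheta(r))-\eta(\theta)=r+O(r^2)$, and write $h(r)^2=r^2-2r^3e(r)$. Outside a negligible event, $|W|\le\log n$, $\check\theta=\vartheta(sW)$ and $\bar y_2-\eta(\theta)=h(sW)$. That event can be ignored because $|W|\le Cn^{1/2}$. By a change of variables, the rest of $\mu_u$ has the density
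\[
\phi(v)\,u(\vartheta(sv))\,h'(sv)\exp\{sv^3e(sv)\},\qquad|v|\le\log n .
\]
The $l$th derivative of this expression in $s$ is at most $C(1+|v|)^{3l}\phi(v)$ for $0\le s\le n_2^{-1/2}$. At $s=0$ it is $\phi(v)$ times a polynomial in $v$ of degree at most $3l$. The coefficients of that polynomial are linear in the derivatives of $u$ at $\theta$, and polynomial in $1/\dot\eta(\theta)$ and the derivatives of $\eta$. Taylor's formula proves \eqref{Wexp}. The argument works at every interior $\theta$ and $\mu_1$ has mass one, so $D_{l,0}1=0$ for $l\ge1$.

\emph{Step 2: a formal inverse.} Let $\mathcal D_l=\sum_j\partial^jD_{l,j}$, where $\partial$ is an indeterminate that will stand for $d/dv$. Define polynomials in $\partial$, with smooth coefficients, by
\begin{equation}\label{inverse}
A_0=1,\qquad \sum_{i=0}^l\mathcal D_iA_{l-i}=0\quad(1\le l\le k).
\end{equation}
By induction, $A_l=\sum_{j=1}^{3l}A_{l,j}\partial^j$ for $l\ge1$. There is no constant term because $D_{l,0}1=0$.

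\emph{Step 3: a probability density.} For $1\le j\le3k$, choose a bounded function $\chi_j$ supported on $[-1,1]$ whose moments of orders $0,\dots,3k+2$ equal those of $\phi^{(j)}$. A suitable polynomial restricted to $[-1,1]$ will do. Put $\delta=\Lambda s^{1/3}$ for a constant $\Lambda\ge1$, and take $n$ so large that $\delta\le1$. Given $\check\theta$, draw $\xi$ from the density
\[
\phi+\sum_{l=1}^k\sum_{j=1}^{3l}s^l\delta^{-j}A_{l,j}(\check\theta)\,\chi_j .
\]
This function integrates to one. Since $s^l\delta^{-j}\le\Lambda^{-3l}$, it is nonnegative when $\Lambda$ is large enough.

\emph{Step 4: the law of $W+\delta\xi$.} Write $\psi_\delta=\delta^{-1}\psi(\cdot/\delta)$, and set $\chi_0=\phi$ and $A_{0,0}=1$. The law of $W+\delta\xi$ is
\[
\sum_{l,j}s^l\delta^{-j}\,\mu_{A_{l,j}}*(\chi_j)_\delta,
\]
with all weights at most one. Replacing each $\mu_{A_{l,j}}$ by its expansion \eqref{Wexp} costs $O(s^{k+1})$. By Taylor's formula and the matching of moments,
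\[
\|\phi^{(i)}*(\chi_j-\phi^{(j)})_\delta\|=O(\delta^{3k+3})=O(s^{k+1}),
\]
so we may then replace $\chi_j$ by $\phi^{(j)}$. If $\varphi$ is the $N(0,1+\delta^2)$ density, then $\delta^{-j}\phi^{(i)}*(\phi^{(j)})_\delta=\varphi^{(i+j)}$. By \eqref{inverse}, the law of $W+\delta\xi$ is therefore
\[
\sum_{i=0}^k\sum_{l=0}^ks^{i+l}(\mathcal D_iA_l)(\theta)\,\varphi+O(s^{k+1})=\varphi+O(s^{k+1}).
\]
Thus the pair $\tilde\theta_n=\check\theta+\delta\xi\check I^{-1/2}$, $N_n=\check I/(1+\delta^2)$ has error $O(s^{k+1})$, conditionally on the first stage and hence unconditionally.

\emph{Step 5: the loss.} By Lemma~\ref{moments}, $\hj/\check I\le1+Cn_1/n+O_*(\tau)$. Since $\delta^2=\Lambda^2n_2^{-1/3}$, for large $\Lambda$ the event $\{\hj>(1+\delta^2)\check I\}$ is negligible. On that event use $(\mle,\hj)$ instead. Both pivots are $O_*(1)$, so the error bound is unchanged. Now $N_n\ge(1-2\delta^2)\hj$ always, and $2\delta^2n\le3\Lambda^2n^{2/3}$ for large $n$.
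\end{proof}

\subsection{The Smallest Possible Error}

\begin{theorem}\label{thm:main}
Under model \eqref{model} and the assumptions of Section 2, consider a pilot design with $\kappa_*>0$, and let $m=m_n\in[0,n]$.
\begin{enumerate}[label=(\arabic*)]
\item If $m/(\kappa_*n^{1/2})\to\lambda<\infty$, then $n^{1/2}R_n(m)\to\kappa_*\Psi(\lambda)$.
\item If $m/n^{1/2}\to\infty$ and $m=o(n^{2/3})$, then $mR_n(m)\to c_*\kappa_*^2$.
\item $R_n(m)=O(n^{-k})$ for every $k$ if and only if $m/n^{2/3}\to\infty$.
\end{enumerate}
Moreover, $\Psi(\lambda)>0$ for all $\lambda\ge0$, and $\lambda\Psi(\lambda)\to c_*$ as $\lambda\to\infty$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:lower} to normed estimators whose maximal error is within $e^{-n}$ of $R_n(m)$. Here $K=|\int\bar\kappa\,\pi|$, which can be made arbitrarily close to $\kappa_*$ by the choice of $\pi$. Since $\Psi$ is continuous, this gives the lower bounds in (1) and (2). Lemma~\ref{poisson} gives the upper bounds.

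The function $R_n$ is nonincreasing in $m$, so sufficiency in (3) follows from Lemma~\ref{every}. Conversely, suppose that $m\le\Lambda n^{2/3}$ along a subsequence. There $R_n(m)\ge R_n(\Lambda n^{2/3})$, which is at least a fixed power of $n$ by Theorem~\ref{thm:lower}(3).

For the last claims, let $\lambda_i\to\infty$. By (1), we can choose increasing sample sizes $n(i)$ such that $m(i)=\lambda_i\kappa_*n(i)^{1/2}\le n(i)^{3/5}$ and $m(i)R_{n(i)}(m(i))-\kappa_*^2\lambda_i\Psi(\lambda_i)\to0$. By (2), $\lambda_i\Psi(\lambda_i)\to c_*$. As $\Psi$ is nonincreasing, it is positive everywhere.
\end{proof}

\section{Adaptive Optimal Design Examples}

We turn to the four mean functions studied by \citet{LFR}, with $0<a<b$ and $\Theta\subset[0,\infty)$. All four satisfy the assumptions of Section 2. We show that $\kappa_*>0$ for every pilot design, so that Theorem~\ref{thm:main} always applies.

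If $\kappa(\cdot,\theta)$ has one sign on $[a,b]$, Jensen's inequality gives, under every sequential design,
\begin{equation}\label{jensen}
|\kappa_n(\theta)|=\frac{n^{-1}\sum_i|\dot\eta_i(\theta)|^3\,|\kappa(d_i,\theta)|}{[n^{-1}\sum_i\dot\eta_i(\theta)^2]^{3/2}}\ge\min_{x\in[a,b]}|\kappa(x,\theta)| .
\end{equation}

\subsection{Logistic Regression Models}

For the location model $\eta=(1+e^{x-\theta})^{-1}$, the curvature is $\kappa=2\sigma\sinh(x-\theta)$. For a fixed dose rule, $\bar\kappa$ extends to a real analytic function on the line, positive for $\theta<a$ and negative for $\theta>b$. It therefore has finitely many zeros, and $\kappa_*>0$. However, $\kappa$ vanishes at the locally optimal dose $x=\theta$, so $\bar\kappa(\theta)$ is small when the first stage locates that dose well.

For the scale model $\eta=(1+e^{\theta x})^{-1}$, we have $\kappa=-2\sigma\sinh(\theta x)$, which is negative on $[a,b]\times\Theta_0$. So $\kappa_*>0$, and by \eqref{jensen} Theorem~\ref{thm:lower} applies with $K>0$ to every sequential design. An interior locally optimal dose has $\theta x\approx1.543$, where $\kappa\approx-4.47\sigma$. This contrast between the two models is in line with the slower convergence that \citet{LFR} observed for the scale parameter.

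\subsection{Exponential Regression Models}

For the location model $\eta=e^{\theta-x}$ we have $\kappa=\sigma e^{x-\theta}$, and for the scale model $\eta=e^{-\theta x}$ we have $\kappa=-\sigma e^{\theta x}$. Neither changes sign. In the scale model, \eqref{jensen} gives $K\ge\sigma$. Hence, for $n^{1/2}\ll m\ll n^{2/3}$, every sequential design and every normed estimator that loses at most $m$ observations satisfy
\[
\sup_{\theta\in\Theta_0}\Delta_n(\theta)\ge[c_*+o(1)]\,\sigma^2/m .
\]

As an informal check on \eqref{edge}, treat the dose as exactly optimal, so that $\beta=0$, and read the expansion pointwise. In the exponential-scale model with $\sigma=0.5$ and $n=500$, it predicts left and right tail probabilities $0.032$ and $0.018$ at the nominal level $0.025$. Table~6 of \citet{LFR} reports $0.033$ and $0.018$ for the observed information. In the logistic-scale model with $n=400$, the prediction is $0.038$ and $0.012$, and their Table~4 reports $0.040$ and $0.011$.

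\section{Discussion}

Under a pilot design, the errors of the three random information measures of \citet{LFR} differ by $O(n^{-1})$, and no other norm for the MLE has a smaller worst-case $n^{-1/2}$ term. That term has two sources. The bias $\beta$ comes from adaptation and can be removed by changing the estimator, so it does not appear in Theorem~\ref{thm:main}. The effect of the curvature $\bar\kappa$ can be removed only by giving up information, and the theorem states how much.

The estimators of Section 5 show that the bounds are sharp; we do not recommend them in practice, since they depend on ancillary noise. The bounds concern pivots that are linear in $\theta$, which is what reporting an estimate and a standard error amounts to. They do not apply to other pivots. For instance, $n_2^{1/2}[\bar y_2-\eta(x_2,\theta)]/\sigma$ is exactly standard normal. When the curvature is large, inverting such a pivot is a better remedy than searching for another norm.

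Several questions remain. We have not found the exact power of $n$ in $R_n(\Lambda n^{2/3})$ as a function of $\Lambda$. Our restriction on the norm holds for every sample, and a restriction that holds only on average may lead to different thresholds. Finally, the lower bounds of Theorem~\ref{thm:lower} cover fully sequential designs, but we have shown that they are attained only for pilot designs, and vector parameters are not treated.

\end{document}
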